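\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\mathcal{R}e\,}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Observability, stabilization and U-convexity]{Observability and feedback stabilization in Banach space: the role of U-convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask in which Banach spaces $X$ an observability inequality, written with the duality map, decides the exponential stability of $\dot y=Ay-\mu\B y$, where $A$ generates a contraction semigroup and $\mu>0$. For dampings $\B=I-R$ with $\|R\|\le1$, we show that in a U-space stability at any gain is equivalent to an observability inequality which also counts the energy lost by the free motion. For the same dampings, and in every Banach space, the decay rate guaranteed by observability at unit time and gain is given by the modulus of U-convexity, up to absolute constants and one logarithm. On $X=L^p(\mathbb R^+;E)$, $1<p<\infty$, each direction of the equivalence holds if and only if $E$ is a U-space. On these Bochner spaces, observability implies small-gain stability for all Miyadera--Voigt operators if and only if $E$ is uniformly smooth. A class of unbounded dampings in uniformly smooth spaces is treated for all gains. We also give a transport system in $L^1$ which satisfies the exact observability inequality and which no control can stabilize.
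\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Let $X\neq\{0\}$ be a real or complex Banach space with duality map $J$, and let $A$ generate a $C_0$-semigroup of contractions $S(t)$ on $X$. We study the bilinear system
\begin{equation}\label{bil}
\dot y(t)=Ay(t)+v(t)\B y(t),\qquad y(0)=y_0\in X,
\end{equation}
and the closed loop produced by a constant gain $\mu>0$,
\begin{equation}\label{cl}
\dot y(t)=Ay(t)-\mu\B y(t),\qquad y(0)=y_0\in X.
\end{equation}
The semigroup of (\ref{cl}) is denoted by $S_\mu(t)$.

\medskip

In Hilbert space, the stability of (\ref{cl}) can be read from the free motion. For conservative second order systems with bounded nonnegative damping, Haraux \cite{har} proved that exponential stability is equivalent to observability. Ammari and Tucsnak \cite{AT} treated a class of unbounded feedbacks. Recently, Chorfi and Ouzahra \cite{CO} obtained the equivalence for all contraction semigroups and all nonnegative self-adjoint dampings of Miyadera--Voigt type. Their criterion adds the energy lost by the free motion to the observed energy.

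In Banach space, Ammari, El Alaoui and Ouzahra \cite{AEO}, extending the reflexive case \cite{ouz}, proved stability for small gains under admissibility assumptions and the inequality
\begin{equation}\label{obs0}
\int_0^T\re\langle \B S(t)y,J(S(t)y)\rangle\,dt\ge\delta\|S(T)y\|^2,\qquad y\in D(A).
\end{equation}
Related small-gain results are reviewed in the introduction of \cite{CO}. The theorems of \cite{AEO} also require a Lipschitz estimate for $y\mapsto\langle\B y,J(y)\rangle$, called $(h_6)$ or $(m_3)$ there. This is a real restriction: in $L^p$ with $1<p<2$, $(m_3)$ already fails for the exchange operator $(y_1,y_2)\mapsto(y_1-y_2,y_2-y_1)$ (Example \ref{ex1}). We are led to the following question.

\begin{quote}
\emph{In which Banach spaces does observability, with no Lipschitz assumption, decide the stability of (\ref{cl}), and what decay rate does it guarantee?}
\end{quote}

We mainly consider \emph{relaxation operators}, that is, $\B=I-R$ with $\|R\|\le1$. Up to a positive factor, they include the bounded nonnegative self-adjoint operators on a Hilbert space and the bounded nonnegative multipliers on $L^p$. They also include exchange and collision operators built from a contraction. For this class the answer is given by the U-spaces of Lau \cite{lau}, a class containing all uniformly convex and all uniformly smooth spaces. We prove the following.

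\begin{itemize}
\item In a U-space, the criterion of \cite{CO}, written with $J$, is necessary and sufficient at every gain (Theorem \ref{thm1}). In $L^p$, $1<p<\infty$, the constant in this criterion is comparable to $1-\|S_\mu(T)\|$, for fixed $\mu$ and $T$ (Corollary \ref{cor1}).
\item In every Banach space, the decay rate guaranteed by (\ref{obs0}) for $T=\mu=1$ is the modulus of U-convexity, up to absolute constants and one logarithm (Theorem \ref{thm2}).
\item On $L^p(\mathbb R^+;E)$, $1<p<\infty$, the logarithm disappears, and both the sufficiency and the necessity of the criterion fail as soon as $E$ is not a U-space (Theorem \ref{thm3}).
\end{itemize}

For general Miyadera--Voigt operators the answer is different. On the same Bochner spaces, (\ref{obs0}) implies small-gain stability exactly when $E$ is uniformly smooth (Theorem \ref{thm5}). In uniformly smooth spaces we also obtain the equivalence, for all gains, for a class of unbounded dampings which contains that of \cite{CO} (Theorem \ref{thm4}).

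U-spaces were introduced again by Kadets, Shvidkoy, Sirotkin and Werner \cite{KSSW}, under the name uniformly alternatively convex or smooth (uacs) spaces; see \cite{hardtke,sir}. They showed that in such a space $\|I+R\|=1+\|R\|$ forces $\|R\|$ to lie in the spectrum of $R$. This is, in substance, the case $A=0$ of the necessity part of Theorem \ref{thm1}. Our proof of that theorem uses no energy identity. Instead we read the Dyson--Phillips series as a Poisson average of contractions, as is customary in kinetic theory, and compare the functionals which almost norm its terms.

\medskip

Section 2 collects the geometric tools and proves the results on relaxation operators. Section 3 turns to unbounded control operators and ends with examples. One of them shows that \cite[Corollary 2]{AEO} becomes false in $L^1$ if $(m_3)$ is omitted.

\section{The main results}

\subsection{Preliminaries on duality maps and U-spaces}

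We use the following notation and standard facts.

\begin{itemize}
\item The set $J(y)$ consists of the $\phi\in X^*$ with $\langle y,\phi\rangle=\|y\|^2=\|\phi\|^2$. We denote by $[z,y]_-$ and $[z,y]_+$ the minimum and the maximum of $\re\langle z,\phi\rangle$ over $\phi\in J(y)$. Then $[z,y]_+=-[-z,y]_-$ and
\begin{equation}\label{der}
[z,y]_-=\|y\|\lim_{h\to0^+}\frac{\|y\|-\|y-hz\|}{h}.
\end{equation}
In particular both brackets are Borel functions, and $[\alpha z,\alpha y]_\pm=|\alpha|^2[z,y]_\pm$. We drop the sign when $J$ is single-valued. A relaxation operator satisfies $0\le[\B y,y]_\pm\le2\|y\|^2$.

\item We write $\hat x=x/\|x\|$ for $x\ne0$. For $\|x\|\le1$ and $f\in X^*$ with $\|f\|\le1$, we set
$$d(x,f)=1-\re\langle x,f\rangle\in[0,2].$$

\item For $0<\eps\le1$, the \emph{modulus of U-convexity} $u_X(\eps)$ is the infimum of $1-\frac12\|x+w\|$ over all $x,w$ such that
$$\|x\|=1,\qquad\|w\|\le1,\qquad d(w,\psi)\ge\eps\ \text{ for some }\psi\in J(x).$$
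It is nondecreasing, and the choice $w=(1-\eps)x$ gives $u_X(\eps)\le\eps/2$. We call $X$ a \emph{U-space} if $u_X(\eps)>0$ for all $\eps$. The modulus is due to Gao \cite{gao}, who takes $\|w\|=1$. Since $\|w\|\ge\|x+w\|-1$, both versions define the same class of spaces.

\item Let $1<p<\infty$. If $E$ is a U-space, so is $L^p(\mathbb R^+;E)$ (Sirotkin \cite{sir}; see also \cite[Section 1]{hardtke}). If $E$ is uniformly smooth, so is $L^p(\mathbb R^+;E)$ (by \cite{day} and duality).

\item Let $\B=I-R$ be a relaxation operator. Set $W_0=S(T)$ and
$$W_k(t_1,\dots,t_k)=S(T-t_k)RS(t_k-t_{k-1})R\cdots RS(t_1)$$
on $\Delta_k=\{0<t_1<\dots<t_k<T\}$. The Dyson--Phillips series \cite[Theorem III.1.10]{EN} reads $S_\mu(T)y=e^{-\mu T}\sum_{k\ge0}\mu^k\int_{\Delta_k}W_ky$, where $\Delta_0$ is a point of mass one. The weights have total mass one, so
\begin{equation}\label{poisson}
d(S_\mu(T)y,f)=e^{-\mu T}\sum_{k\ge0}\mu^k\int_{\Delta_k}d(W_ky,f),\qquad\|y\|,\|f\|\le1.
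\end{equation}
All the terms of this series are nonnegative.
\end{itemize}

The passage from three to four points in the next lemma follows an idea of Sirotkin, as presented in \cite[Lemma 2.10]{hardtke}.

\begin{lemma}\label{lem1}
Let $x,w\in X$ and $f,g\in X^*$ denote elements of the unit balls.

{\rm(a)} Let $u=u_X(\eps)>0$. If $d(x,f)\le u/2$ and $\psi\in J(\hat x)$, then
$$d(w,\psi)\le\eps\big(1+d(w,f)/u\big).$$

{\rm(b)} If $X$ is a U-space, then for every $\eps>0$ there is $L\ge1$ such that, for all $x,w,f,g$,
\begin{equation}\label{four}
d(w,g)\le\eps+L\big(d(x,f)+d(w,f)+d(x,g)\big).
\end{equation}
If $u_X(s)\ge cs$ on $(0,1]$ for some $c>0$, then (\ref{four}) holds with $\eps=0$ and with $L$ depending only on $c$.
\end{lemma}

\begin{proof}
Note that $d(\hat x,f)\le d(x,f)$ whenever $x\neq0$ and $d(x,f)\le1$.

(a) Let $\theta=u/(u+d(w,f))$ and $w'=(1-\theta)\hat x+\theta w$. Then
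$$2-\|\hat x+w'\|\le d(\hat x,f)+d(w',f)\le u+\theta d(w,f)<2u.$$
By the definition of $u$, this forces $\theta d(w,\psi)=d(w',\psi)<\eps$.

(b) Let $0<\eps\le1$ and $K=1/u_X(\eps)\ge2$. We claim that
\begin{equation}\label{three}
d(w,\psi)\le\eps+K\big(d(x,f)+d(w,f)\big),\qquad x\ne0,\ \psi\in J(\hat x).
\end{equation}
This is clear if $d(w,\psi)\le\eps$ or $d(x,f)>1$. Otherwise it follows from
$$2u_X(\eps)\le2-\|\hat x+w\|\le d(x,f)+d(w,f).$$
If $u_X(s)\ge cs$, the last display with $d(w,\psi)/2$ in place of $\eps$ gives (\ref{three}) with $\eps=0$ and $K=1/c\ge2$.

By continuity and the Bishop--Phelps theorem, it suffices to prove (\ref{four}) when $x\ne0$ and $\langle z,g\rangle=\|g\|>0$ for some unit vector $z$. Then $d(z,g)=1-\|g\|\le d(x,g)$. Let $\Sigma$ be the sum in parentheses in (\ref{four}), let $\psi\in J(\hat x)$, and let $(\eps_1,K_1)$ and $(\eps_2,K_2)$ satisfy (\ref{three}). Applying (\ref{three}) to $(x,z,g)$ and to $(x,w,f)$ gives
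$$d(z,\psi)+d(w,\psi)\le2\eps_1+2K_1\Sigma.$$
Applying it to $(z,w,\psi)$, with $\hat g\in J(z)$, we obtain
$$d(w,g)\le d(w,\hat g)+1-\|g\|\le\eps_2+2K_2\eps_1+(2K_1K_2+1)\Sigma.$$
We choose first $\eps_2$ and then $\eps_1$ small. When $u_X(s)\ge cs$, we take both equal to zero.
\end{proof}

\subsection{The stabilization results}

In what follows $A$ always generates a contraction semigroup. We call $(A,\B)$ a \emph{relaxation pair} if $\B$ is a relaxation operator. We read (\ref{obs0}) in its strongest sense, in which it holds for every choice in the duality sets:

\medskip

$(O)$ The observability condition: for some $T,\delta>0$,
$$\int_0^T[\B S(t)y,S(t)y]_-\,dt\ge\delta\|S(T)y\|^2,\qquad\forall y\in D(A).$$

\noindent We also introduce the Banach space form of the criterion of \cite{CO}:
$$\delta_\pm(T)=\inf_{y\in D(A),\ \|y\|=1}\left\{\int_0^T[\B S(t)y,S(t)y]_\pm\,dt+1-\|S(T)y\|^2\right\}.$$
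Condition $(O)$ implies $\delta_+(T)\ge\delta_-(T)\ge\min(\delta,1)$. For a semigroup of isometries, $(O)$ at time $T$ is the same as $\delta_-(T)>0$.

\begin{theorem}\label{thm1}
Let $(A,\B)$ be a relaxation pair on a U-space $X$, and let $T>0$. The following are equivalent:

{\rm(i)} $\delta_+(T)>0$;

{\rm(ii)} $\delta_-(T)>0$;

{\rm(iii)} $\|S_\mu(T)\|<1$ for some $\mu>0$;

{\rm(iv)} $\|S_\mu(T)\|<1$ for every $\mu>0$.

\noindent When they hold,
\begin{equation}\label{rate}
1-\|S_\mu(T)\|\ge\min\Big(\frac12,\mu T\Big)\,e^{-\mu T}\,u_X\Big(\frac{\delta_+(T)}{2T+1}\Big).
\end{equation}
In particular, for each $\mu>0$, the system (\ref{cl}) is exponentially stable if and only if $\delta_-(T)>0$ for some $T$.
\end{theorem}

\begin{proof}
The implications (ii)$\Rightarrow$(i) and (iv)$\Rightarrow$(iii) are trivial. Given unit vectors $y\in D(A)$ and $f\in X^*$, we write
$$x(t)=S(t)y,\quad f(t)=S(T-t)^*f,\quad a=d(x(T),f),\quad b(t)=d(Rx(t),f(t)).$$
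We also set $D_k=d(W_ky,f)$ and $I_k=\int_{\Delta_k}D_k$. Thus $d(x(t),f(t))=a$ for all $t\in[0,T]$, $I_0=a$ and $I_1=\int_0^Tb(t)\,dt$.

\medskip

(i)$\Rightarrow$(iv). Let $\eps=\delta_+(T)/(2T+1)\in(0,1]$ and $u=u_X(\eps)>0$. Suppose that (\ref{rate}) fails. Then we can choose $y$ and $f$ with
$$e^{\mu T}d(S_\mu(T)y,f)<u\min(1/2,\mu T).$$
The first two terms of (\ref{poisson}) give $a<u/2$ and $I_1<uT$. For every $\psi\in J(x(t)/\|x(t)\|)$, Lemma \ref{lem1}(a) yields
$$0\le\re\langle\B x(t),\psi\rangle\le d(Rx(t),\psi)\le\eps\big(1+b(t)/u\big).$$
Since $\|x(t)\|\le1$, the same upper bound holds for $[\B x(t),x(t)]_+$. Moreover $1-\|x(T)\|^2\le2a<\eps$. Hence
$$\int_0^T[\B x(t),x(t)]_+\,dt+1-\|x(T)\|^2<(2T+1)\eps=\delta_+(T),$$
a contradiction. This proves (\ref{rate}), and so (iv).

\medskip

(iii)$\Rightarrow$(ii). For a unit vector $y\in D(A)$, let $\omega(y)$ be the quantity whose infimum is $\delta_-(T)$, and choose $f$ with $\langle x(T),f\rangle=\|x(T)\|$. Then $a\le\omega(y)$. Take $\phi_t\in J(x(t))$ realizing $[\B x(t),x(t)]_-$. We have
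$$d(x(t),\phi_t)=1-\|x(t)\|^2\le\omega(y),\qquad d(Rx(t),\phi_t)\le\omega(y)+[\B x(t),x(t)]_-.$$
Let $(\eps,L)$ satisfy (\ref{four}). Applied to $(x(t),Rx(t),\phi_t,f(t))$, that inequality gives $b(t)\le\eps+L\big(3\omega(y)+[\B x(t),x(t)]_-\big)$. Therefore
\begin{equation}\label{I1}
I_0\le\omega(y),\qquad I_1\le\eps T+L(3T+1)\omega(y).
\end{equation}

To control the higher terms of the series, apply (\ref{four}) to
$$\big(x(t_k),\ S(t_k-t_{k-1})R\cdots RS(t_1)y,\ f(t_k),\ R^*f(t_k)\big),$$
the second entry being $x(t_1)$ if $k=1$. We obtain
\begin{equation}\label{rec}
D_k(t_1,\dots,t_k)\le\eps+L\big(a+D_{k-1}(t_1,\dots,t_{k-1})+b(t_k)\big).
\end{equation}
Integration over $\Delta_k$ gives
$$I_k\le(\eps+LI_0)\frac{T^k}{k!}+LT\,I_{k-1}+L\frac{T^{k-1}}{(k-1)!}I_1.$$

Now suppose that $\delta_-(T)=0$, and let $y$ run through a sequence with $\omega(y)\to0$. As $\eps$ is arbitrary, (\ref{I1}) and induction show that $I_k\to0$ for each $k$. Since $I_k\le2T^k/k!$, dominated convergence in (\ref{poisson}) gives $d(S_\mu(T)y,f)\to0$. Thus $\|S_\mu(T)\|=1$ for every $\mu>0$.
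\end{proof}

In Lebesgue spaces the dependence on the observability constant is linear, as it is in Hilbert space, although $J$ is only H\"older continuous for $p<2$.

\begin{corollary}\label{cor1}
Let $1<p<\infty$ and $\mu,T>0$. There are $c_1,c_2>0$, depending only on $p,\mu,T$, such that every relaxation pair on a scalar $L^p$-space satisfies
$$c_1\,\delta(T)\le1-\|S_\mu(T)\|\le c_2\,\delta(T).$$
\end{corollary}

\begin{proof}
For scalars $\alpha,\beta$, set
\begin{align*}
H(\alpha,\beta)&=|\beta|^p-|\alpha|^p-p|\alpha|^{p-2}\re\big(\bar\alpha(\beta-\alpha)\big),\\
G(\alpha,\beta)&=|\alpha|^p+|\beta|^p-2|(\alpha+\beta)/2|^p.
\end{align*}
Both functions are continuous and homogeneous of degree $p$. On the compact set $|\alpha|+|\beta|=1$, $G$ is positive off the diagonal. Near the diagonal both are comparable to $|\alpha-\beta|^2$, because $|\cdot|^p$ has a positive definite Hessian away from $0$. Hence $H\le C_pG$.

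Let $\|x\|=1$, $\|w\|\le1$ and $r=2-\|x+w\|$. Integrating $H(x,w)\le C_pG(x,w)$ gives
$$\|w\|^p-1+p\,d(w,J(x))\le C_p\big(2-2(1-r/2)^p\big)\le C_p\,pr.$$
Also $1-\|w\|^p\le p(1-\|w\|)\le pr$. Thus $d(w,J(x))\le(C_p+1)r$, that is, $u_X(\eps)\ge\eps/(2C_p+2)$. The lower bound now follows from (\ref{rate}).

By Lemma \ref{lem1}(b), we may take $\eps=0$ in (\ref{I1}) and (\ref{rec}). By induction, $D_k\le L^k\big((k+1)a+\sum_{j\le k}b(t_j)\big)$, so
$$I_k\le L^k\Big((k+1)\frac{T^k}{k!}I_0+\frac{T^{k-1}}{(k-1)!}I_1\Big),\qquad k\ge1.$$
Then (\ref{poisson}) and (\ref{I1}) give
$$1-\|S_\mu(T)\|\le e^{(L-1)\mu T}\big((1+L\mu T)I_0+L\mu I_1\big)\le c_2\,\omega(y).$$
It remains to take the infimum over $y$.
\end{proof}

\subsection{Optimality of the geometric assumption}

The next lemma turns an almost flat corner of the unit ball into a damping which is observed near a vector $\xi$, but which has no effect on a functional that almost norms $\xi$.

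\begin{lemma}\label{lem2}
Let $0<\eps\le1$ and $u_X(\eps)<u\le\eps/80$. There are unit vectors $\xi,m\in X$ and $f\in J(m)$ such that the relaxation operator $B_0=I-\langle\cdot,f\rangle m$ satisfies
$$B_0^*f=0,\qquad d(\xi,f)\le6u,\qquad[B_0v,v]_-\ge\frac\eps8\|v\|^2\quad\text{if }\|v-\xi\|\le u^2.$$
\end{lemma}

\begin{proof}
Take $x,w,\psi$ as in the definition of $u_X(\eps)$, with $\|x+w\|\ge2-2u$. Let $m=(x+w)/\|x+w\|$ and $f\in J(m)$. Then $B_0^*f=0$, $d(x,f)\le2u$, and
$$\re\langle m,\psi\rangle\le\frac{2-\eps}{2-2u}\le1-\frac\eps2+u.$$
Set $z=x+u(x-m)$ and $\xi=\hat z$. Testing with $\psi$ gives
$$1\le1+u\eps/2-u^2\le\|z\|\le1+2u.$$
Hence $\|\xi-x\|\le4u$ and $d(\xi,f)\le6u$.

Let $\|v-\xi\|\le u^2$, $g\in J(\hat v)$ and $v'=\|z\|v$. Then $\|v'-z\|\le2u^2$. Since $z+um=(1+u)x$,
$$\|v'\|+u\,\re\langle m,g\rangle\le\|v'+um\|\le1+u+2u^2.$$
As $\|v'\|\ge1+u\eps/2-3u^2$, we get $d(m,g)\ge\eps/2-5u$. Moreover $d(\hat v,f)\le6u+2u^2\le7u$.

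For scalars with $|\alpha|,|\beta|\le1$ we have
$$1-\re\beta\le2(1-\re\alpha)+2\big(1-\re(\alpha\beta)\big).$$
Indeed, this inequality is affine in each variable, and on the unit circle it follows from $|1-\beta|\le|1-\alpha|+|1-\alpha\beta|$. With $\alpha=\langle\hat v,f\rangle$ and $\beta=\langle m,g\rangle$, it yields
$$\re\langle B_0\hat v,g\rangle=1-\re(\alpha\beta)\ge\tfrac12d(m,g)-d(\hat v,f)\ge\frac\eps4-10u\ge\frac\eps8.\qedhere$$
\end{proof}

Let $\sigma_X(\delta)$ be the infimum of the decay rates $-\lim_{t\to\infty}t^{-1}\log\|S_1(t)\|$, taken over all relaxation pairs on $X$ which satisfy $(O)$ with $T=1$ and constant $\delta$. This is the rate that observability guarantees at unit gain.

\begin{theorem}\label{thm2}
For every Banach space $X$ and every $0<\delta\le1/16$,
$$\frac16\,u_X(\delta/3)\le\sigma_X(\delta)\le72\,u_X(16\delta)\log\frac1{u_X(16\delta)},$$
the last member being $0$ if $u_X(16\delta)=0$. In particular, $\sigma_X$ is positive on $(0,1/16]$ if and only if $X$ is a U-space.
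\end{theorem}

\begin{proof}
The proof of (\ref{rate}) uses only the positivity of the value of $u_X$ which appears in it. The decay rate is at least $1-\|S_1(1)\|$, and $2e<6$. This gives the lower bound.

Let $\eps=16\delta$. If $u_X(\eps)\ge\eps/80$, the pair $A=0$, $\B=\delta I$ shows that $\sigma_X(\delta)\le\delta\le5u_X(\eps)$. This is enough, since $u_X(\eps)\le1/2$.

Otherwise, take $u\in(u_X(\eps),\eps/80]$ and apply Lemma \ref{lem2}. Define
$$\B=B_0,\qquad A=\gamma\big(\langle\cdot,f\rangle\xi-I\big),\qquad\gamma=12\log(1/u).$$
The bounded operator $A$ generates a contraction semigroup. Let $\lambda=\langle\xi,f\rangle$, so that $\re\lambda\ge1-6u\ge1/2$. Every $y\in X$ can be written as $y=\alpha\xi+h$ with $\langle h,f\rangle=0$. If $\alpha=0$, then $\B S(t)y=S(t)y$, and the inequality in $(O)$ is clear. If $\alpha\ne0$, then
$$S(t)y=\alpha e^{-\gamma(1-\lambda)t}v(t),\qquad v(t)=\xi+h(t),\qquad h(t)=e^{-\gamma\lambda t}h/\alpha.$$

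When $\|h(t)\|\le u^2$, Lemma \ref{lem2} applies to $v(t)$. When $\|h(t)\|\ge3$, we have $\|v(t)\|\ge2$ and $|\langle v(t),f\rangle|\le1$, so $[\B v(t),v(t)]_-\ge\|v(t)\|^2/2$. The remaining times form an interval of length at most
$$\frac{\log(3/u^2)}{\gamma\,\re\lambda}\le\frac12,$$
on which the bracket is nonnegative. Thus $(O)$ holds with $T=1$ and constant $\eps/16=\delta$.

On the other hand, $(A-\B)^*f=-\gamma(1-\lambda)f$. The decay rate is therefore at most $6\gamma u=72u\log(1/u)$. We conclude by letting $u$ decrease to $u_X(\eps)$.
\end{proof}

In a Bochner space, infinitely many of these configurations can be placed along one transport equation. We call a pair $(A,\B)$, with $\B$ bounded, \emph{non-stabilizable} if there are $y_0\in X$ and $\kappa>0$ such that, for every $\zeta\in L^1_{loc}([0,\infty);X)$, the mild solution of
\begin{equation}\label{add}
\dot y(t)=Ay(t)+\B\zeta(t),\qquad y(0)=y_0,
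\end{equation}
satisfies $\|y(t)\|\ge\kappa$ for all $t\ge0$. Taking $\zeta=vy$, we see that no locally integrable control $v$, in open or closed loop, can then drive (\ref{bil}) from $y_0$ towards zero.

Let $X=L^p(\mathbb R^+;E)$ with $1\le p<\infty$, and let $\Omega_n=(\frac n2,\frac{n+1}2)$ for $n\ge0$. Given contractions $P_n$ on $E$, $n\ge1$, define
\begin{equation}\label{shift}
(S(t)y)(s)=P_nP_{n-1}\cdots P_{k+1}\,y(s-t)\qquad\text{if }s\in\Omega_n,\ s-t\in\Omega_k,
\end{equation}
and $(S(t)y)(s)=0$ if $s<t$. The product is the identity when $k=n$. This is transport at unit speed, with $P_n$ applied at the node $n/2$. It is a contraction semigroup. It is strongly continuous, as one checks on continuous functions with compact support away from the nodes.

\begin{lemma}\label{lem3}
For $n\ge0$, let $\xi_n\in E$ and $f_n\in E^*$ be unit vectors, and let $B_n$ be uniformly bounded operators on $E$ with $B_n^*f_n=0$ and $[B_n\xi_n,\xi_n]_-\ge\beta>0$. Take $P_n=\langle\cdot,f_{n-1}\rangle\xi_n$ in (\ref{shift}). For $s\in\Omega_n$, set $(\B y)(s)=B_ny(s)$ and $(Fy)(s)=\langle y(s),f_n\rangle$. Then:

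{\rm(a)} $[\B S(t)y,S(t)y]_-\ge\beta\|S(t)y\|^2$ for all $y\in X$ and $t\ge1/2$;

{\rm(b)} every mild solution of (\ref{add}) satisfies $\|y(t)\|\ge\kappa(t)\|Fy_0\|_{L^p}$, where $\kappa(t)$ is the infimum of the products of $\lceil2t\rceil$ consecutive terms of the sequence $(|\langle\xi_n,f_n\rangle|)_{n\ge1}$.
\end{lemma}

\begin{proof}
(a) By time $1/2$, every characteristic has crossed a node. So $v=S(t)y$ has the form $\alpha(s)\xi_n$ on $\Omega_n$, and
$$\|v-h\B v\|^p=\sum_n\|\alpha\|^p_{L^p(\Omega_n)}\|\xi_n-hB_n\xi_n\|^p.$$
We differentiate at $h=0^+$, using dominated convergence and (\ref{der}). For $v\neq0$ this gives $\|v\|^{p-2}[\B v,v]_-\ge\beta\|v\|^p$.

(b) We have $F\B=0$ and $FS(t)=\tilde S(t)F$, where $\tilde S(t)$ is the scalar semigroup (\ref{shift}) with the factors $\langle\xi_n,f_n\rangle$ in place of $P_n$. Hence $Fy(t)=\tilde S(t)Fy_0$, whatever the input. Finally, $\|F\|\le1$ and $\|\tilde S(t)Fy_0\|_{L^p}\ge\kappa(t)\|Fy_0\|_{L^p}$.
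\end{proof}

\begin{theorem}\label{thm3}
Let $E\neq\{0\}$ be a Banach space, $1<p<\infty$ and $X=L^p(\mathbb R^+;E)$. The following are equivalent:

{\rm(i)} $E$ is a U-space;

{\rm(ii)} for every relaxation pair on $X$ satisfying $(O)$, the system (\ref{cl}) is exponentially stable for all $\mu>0$;

{\rm(iii)} for every relaxation pair on $X$ such that (\ref{cl}) is exponentially stable for all $\mu>0$, we have $\delta_+(T)>0$ for some $T$.

\noindent If {\rm(i)} fails, there is a non-stabilizable relaxation pair on $X$ satisfying $(O)$. Moreover, for every $E$,
$$\frac16\,u_X(\delta/3)\le\sigma_X(\delta)\le13\,u_X(16\delta),\qquad0<\delta\le1/16.$$
\end{theorem}

\begin{proof}
If $E$ is a U-space, so is $X$, and Theorem \ref{thm1} gives (ii) and (iii). Suppose now that $u_E(\eps)=0$ for some $\eps\in(0,1]$.

Apply Lemma \ref{lem2} in $E$ with $u=2^{-n}\eps/80$, and call the result $\xi_n,f_n,B_n$. Lemma \ref{lem3} applies with $\beta=\eps/8$ and $\kappa(t)\ge1-6\eps/80\ge1/2$. The resulting relaxation pair satisfies $(O)$ with $T=1$ and $\delta=\eps/16$, and it is non-stabilizable. Thus (ii) fails.

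Next, choose $x_n,w_n,\psi_n$ as in the definition of $u_E(\eps)$, with $\|x_n+w_n\|\to2$. Let $A=0$ and $\B=I-R$, where $R$ acts on $\Omega_n$ as $R_n=\langle\cdot,\psi_n\rangle w_n$. We have
$$e^{sR_n}=I+R_n\int_0^se^{r\langle w_n,\psi_n\rangle}dr,\qquad\re\langle w_n,\psi_n\rangle\le1-\eps.$$
Hence $\|e^{-s\B}\|\le(1+s)e^{-\eps s}$, and every gain is stabilizing. However, for $0<h<1$,
$$\|I-h\B\|\ge\|(1-h)x_n+hw_n\|\ge\|x_n+w_n\|-1\longrightarrow1.$$
If $c=\delta_+(T)/T$ were positive, the bounded operator $cI-\B$ would be dissipative. The Lumer--Phillips theorem would give $\|e^{-h\B}\|\le e^{-ch}$, and so $\|I-h\B\|\le1-ch+O(h^2)$. This is a contradiction, so (iii) fails.

It remains to prove the upper bound on $\sigma_X$. As in Theorem \ref{thm2}, we may assume that $u_X(\eps)<u\le\eps/80$, where now $\eps=16\delta$. The measure spaces $\mathbb R^+$ and $\mathbb R^+\times\mathbb R^+$ are isomorphic, so $X$ is isometric to $L^p(\mathbb R^+;X)$. Apply Lemma \ref{lem2} in $X$, and use this one configuration on every $\Omega_n$ in Lemma \ref{lem3}. Then $(O)$ holds with $T=1$ and constant $\delta$, while the decay rate is at most
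$$-2\log(1-6u)\le\frac{12u}{1-6u}\le13u.$$
We let $u$ decrease to $u_X(\eps)$.
\end{proof}

\begin{remark}
We have not determined whether the logarithm in Theorem \ref{thm2} can be removed for every $X$. No optimality is claimed for the dependence of (\ref{rate}) on large gains.
\end{remark}

\section{Applications}

\subsection{Bilinear systems with Miyadera--Voigt control operators}

Let $X_1$ be $D(A)$ with the graph norm. An operator $C\in\mathcal L(X_1,X)$ is \emph{admissible} if, for one and hence for every $T>0$, there is $M$ such that
$$\int_0^T\|CS(t)y\|\,dt\le M\|y\|,\qquad\forall y\in D(A).$$
We need three facts.

\medskip

$(f_1)$ If $\B$ is admissible on some interval with constant $M$, and $\mu M<1$, then $A-\mu\B$ with domain $D(A)$ generates a $C_0$-semigroup \cite[Corollary III.3.16]{EN}. For $y\in D(A)$ we then have
\begin{equation}\label{vcf}
S(t)y-S_\mu(t)y=\mu\int_0^tS_\mu(t-s)\B S(s)y\,ds=\mu\int_0^tS(t-s)\B S_\mu(s)y\,ds.
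\end{equation}

$(f_2)$ If $X$ is reflexive and $C$ is admissible, then the functions $\|CS(\cdot)y\|$, for $y\in D(A)$ with $\|y\|\le1$, are uniformly integrable on $(0,T)$. Indeed, the functions $CS(\cdot)y$ form a relatively weakly compact subset of $L^1(0,T;X)$, and such sets are uniformly integrable \cite[Theorem IV.2.4]{DU}. We borrow this observation, and its use for generation at all gains, from the proof of \cite[Theorem 2.1]{CO}.

\medskip

$(f_3)$ If $X$ is uniformly smooth, then $X$ is reflexive, $J$ is single-valued and $X^*$ is uniformly convex. Consequently, if $x_n\in X$ and $g_n\in X^*$ have norms at most $1+o(1)$ and $\re\langle x_n,g_n\rangle\to1$, then $\|g_n-J(x_n)\|\to0$.

\medskip

Part (a) below is a variant of the small-gain results of \cite{AEO,ouz}. We include it because Theorem \ref{thm5} shows that its geometric assumption is optimal.

\begin{theorem}\label{thm4}
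Let $X$ be uniformly smooth, let $\B$ be admissible, and let $T>0$.

{\rm(a)} If $\delta(T)>0$, then $\|S_\mu(T)\|<1$ for all sufficiently small $\mu>0$.

{\rm(b)} Suppose that $\B=BC$, where $B=I-R$ is a relaxation operator, $C$ is admissible, and $[\B y,y]\ge[By,y]$ on $D(A)$. Then $A-\mu\B$, with domain $D(A)$, generates a contraction semigroup for every $\mu>0$, and assertions {\rm(i)--(iv)} of Theorem \ref{thm1} are equivalent.
\end{theorem}

\begin{proof}
(a) Let $M$ be the admissibility constant of $\B$ on $(0,T)$. If $\mu M\le1/2$, the first equality in (\ref{vcf}) gives $\|S_\mu(t)\|\le2$ and $\|S_\mu(t)-S(t)\|\le2\mu M$ on $[0,T]$.

Suppose that $\|S_{\mu_n}(T)\|\ge1$ for a sequence $\mu_n\to0^+$. Choose unit vectors $y_n\in D(A)$ and $f_n\in X^*$ with $\re\langle S_{\mu_n}(T)y_n,f_n\rangle\ge1-\mu_n^2$, and set $g_n(t)=S_{\mu_n}(T-t)^*f_n$. Then $\|S(T)y_n\|\to1$ and $\re\langle S(t)y_n,g_n(t)\rangle\to1$ uniformly on $[0,T]$. By $(f_3)$, $g_n(t)-J(S(t)y_n)\to0$ uniformly. Formula (\ref{vcf}) also gives
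$$\int_0^T\re\langle\B S(t)y_n,g_n(t)\rangle\,dt\le\mu_n.$$
By admissibility, replacing $g_n(t)$ with $J(S(t)y_n)$ changes this integral by $o(1)$. Hence $\delta(T)\le0$.

\medskip

(b) Fix $\mu>0$. By $(f_2)$, there is $h>0$ such that the admissibility constant $k$ of $C$ on $(0,h)$ satisfies $4\mu k\le1$. Since $\|B\|\le2$, fact $(f_1)$ shows that $A-\mu\B$ is a generator. So is its bounded perturbation $A'=A-\mu(\B-B)$. Both are dissipative, so they generate contraction semigroups $S_\mu(t)$ and $S'(t)$.

The operator $C$ is also admissible for $S_\mu$. To see this, apply the bounded operator $C\lambda(\lambda-A)^{-1}$ to the first and last members of (\ref{vcf}), take norms, integrate over $(0,h)$ and let $\lambda\to+\infty$. For $y\in D(A)$ we get
$$\int_0^h\|CS_\mu(t)y\|\,dt\le k\|y\|+2\mu k\int_0^h\|CS_\mu(t)y\|\,dt.$$
The integral is finite, so it is at most $2k\|y\|$. Thus $(f_2)$ applies to $S_\mu$ as well.

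Since $\delta(T)\ge0$, it remains to prove that $\|S_\mu(T)\|=1$ if and only if $\delta(T)=0$.

\medskip

Suppose that $\|S_\mu(T)\|=1$. Choose unit vectors $y_n\in D(A)$ and $f_n\in X^*$ with $\eta_n=d(S_\mu(T)y_n,f_n)\to0$. Set
$$g_n(t)=S_\mu(T-t)^*f_n,\qquad g_n'(t)=S'(T-t)^*f_n,\qquad x_n'(t)=S'(t)y_n.$$
Formula (\ref{poisson}), for the relaxation pair $(A',B)$, shows that $d(x_n',g_n')\to0$ uniformly and that $d(x_n',R^*g_n')\to0$ in $L^1(0,T)$. The Dyson--Phillips series also gives $\|S_\mu(t)-e^{-\mu t}S'(t)\|\le1-e^{-\mu t}$, whence $d(x_n',g_n)\le e^{\mu T}\eta_n$. By $(f_3)$, each of $g_n'$, $R^*g_n'$ and $g_n$ differs from $J(x_n')$ by a term tending to $0$ in measure. So the uniformly bounded functions $B^*g_n$ tend to $0$ in measure, and $(f_2)$ gives
\begin{equation}\label{small}
\int_0^T|\langle\B S(t)y_n,g_n(t)\rangle|\,dt\le\int_0^T\|CS(t)y_n\|\,\|B^*g_n(t)\|\,dt\longrightarrow0.
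\end{equation}
By (\ref{vcf}),
$$\langle S(t)y_n,g_n(t)\rangle=\langle S_\mu(T)y_n,f_n\rangle+\mu\int_0^t\langle\B S(s)y_n,g_n(s)\rangle\,ds,$$
which tends to $1$ uniformly on $[0,T]$. Hence $\|S(T)y_n\|\to1$, and $g_n(t)-J(S(t)y_n)\to0$ uniformly. Together with (\ref{small}) and admissibility, this gives $\delta(T)=0$.

\medskip

Conversely, suppose that $\delta(T)=0$. Take a minimizing sequence $y_n$, and unit vectors $f_n\in X^*$ with $\langle S(T)y_n,f_n\rangle=\|S(T)y_n\|$. Set $x_n(t)=S(t)y_n$ and $f_n(t)=S(T-t)^*f_n$. Then $d(x_n(t),f_n(t))\to0$ uniformly, and
$$d(x_n,R^*J(x_n))=1-\|x_n\|^2+[Bx_n,x_n]\le1-\|x_n\|^2+[\B x_n,x_n]$$
tends to $0$ in $L^1(0,T)$. By $(f_3)$, $B^*f_n(\cdot)\to0$ in measure. Now (\ref{vcf}), and $(f_2)$ for $S_\mu$, yield
$$\langle S_\mu(T)y_n,f_n\rangle=\|S(T)y_n\|-\mu\int_0^T\langle CS_\mu(t)y_n,B^*f_n(t)\rangle\,dt\longrightarrow1.$$
Thus $\|S_\mu(T)\|=1$.
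\end{proof}

\begin{remark}
Let $\B$ be a nonnegative self-adjoint operator on a Hilbert space, or multiplication by a nonnegative measurable function on $L^p$, $1<p<\infty$. Suppose that $D(A)\subset D(\B)$ and that $\B$ is admissible. Then part (b) applies with $R=(I+\B)^{-1}$ and $C=I+\B$. In the Hilbert case we recover \cite[Theorem 3.2 and Corollary 3.4]{CO}.
\end{remark}

For general control operators, even bounded ones, U-convexity is no longer enough.

\begin{theorem}\label{thm5}
Let $E\neq\{0\}$ be a Banach space, $1<p<\infty$ and $X=L^p(\mathbb R^+;E)$. The following are equivalent:

{\rm(i)} $E$ is uniformly smooth;

{\rm(ii)} for every pair $(A,\B)$ on $X$, with $\B$ admissible, which satisfies $(O)$, the system (\ref{cl}) is exponentially stable for all small $\mu>0$.

\noindent If {\rm(i)} fails, there is a non-stabilizable pair on $X$, with $\B$ bounded, which satisfies $(O)$.
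\end{theorem}

\begin{proof}
If $E$ is uniformly smooth, so is $X$, and Theorem \ref{thm4}(a) applies. Otherwise there is $c\in(0,1]$ such that, for arbitrarily small $\tau>0$, some unit vectors $x,h\in E$ satisfy
$$\|x+\tau h\|+\|x-\tau h\|\ge2+c\tau.$$
Take such a $\tau\le c/24$. Let $\xi$ and $m$ be the normalizations of $x+\tau h$ and $x-\tau h$, so that $\|\xi-m\|\le4\tau$. Choose $f\in J(m)$, and set
$$z=h-\langle h,f\rangle m,\qquad B=I-\langle\cdot,f\rangle(m-z).$$
Then $\|z\|\le2$ and $B^*f=0$. For $g\in J(\xi)$ we have
$$\tau\,\re\langle h,g\rangle\ge\|x+\tau h\|-1,\qquad-\tau\,\re\langle h,f\rangle\ge\|x-\tau h\|-1.$$
Hence $\re\langle h,g-f\rangle\ge c$. Both $\langle m,g\rangle$ and $\langle\xi,f\rangle$ lie within $4\tau$ of $1$. Therefore $\re\langle z,g\rangle\ge c-4\tau$, and
$$\re\langle B\xi,g\rangle\ge\re\big(\langle\xi,f\rangle\langle z,g\rangle\big)\ge c-12\tau\ge c/2.$$

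We repeat this construction with $\tau_n\le2^{-n}c/24$ and apply Lemma \ref{lem3}, with $\beta=c/2$ and $\kappa(t)\ge1/2$. The resulting pair is non-stabilizable.

To check $(O)$, note that $\|\B y-y\|\le3\|Fy\|_{L^p}$. Thus
$$[\B y,y]_-\ge\|y\|^2-3\|y\|\,\|Fy\|_{L^p}\ge-\tfrac94\|Fy\|_{L^p}^2.$$
Lemma \ref{lem3}(b), with initial state $S(t)y$, gives $\|FS(t)y\|_{L^p}\le2\|S(T)y\|$ for $t\le T$. We use these two bounds on $(0,1/2)$, and Lemma \ref{lem3}(a) on $(1/2,T)$. We obtain
$$\int_0^T[\B S(t)y,S(t)y]_-\,dt\ge\Big(\frac c2\Big(T-\frac12\Big)-\frac92\Big)\|S(T)y\|^2.$$
This is $(O)$ with $\delta=1$ for $T=1/2+11/c$.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex1}
Let $1<p<\infty$, and let $X$ be the $\ell^p$-sum of two copies of the real space $L^p(\Omega)$. Let $A$ generate a semigroup of isometries on $X$. Consider the exchange damping
$$\B(y_1,y_2)=a\,(y_1-y_2,\ y_2-y_1),\qquad a\in L^\infty(\Omega),\quad0\le a\le1.$$
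It appears in two-speed kinetic models and in the damped string written in Riemann invariants. At each point, $I-\B$ is a convex combination of the identity and the permutation of the two components. So $\B$ is a relaxation operator.

By Theorem \ref{thm1}, for any $\mu>0$, the system (\ref{cl}) is exponentially stable if and only if there are $T,\delta>0$ such that all free solutions satisfy
$$\int_0^T\!\!\int_\Omega a\,(y_1-y_2)\big(|y_1|^{p-2}y_1-|y_2|^{p-2}y_2\big)\,dx\,dt\ge\delta\|y(0)\|^p.$$
Now take $a=1$ and $y=(\chi,s\chi)$, with $\|\chi\|_{L^p}=1$ and $s\ge0$. Then
$$[\B y,y]=(1+s^p)^{(2-p)/p}(1-s)(1-s^{p-1}).$$
For $p<2$ this is not Lipschitz at $s=0$, so assumption $(m_3)$ of \cite{AEO} fails.
\end{example}

\begin{example}\label{ex2}
Let $X=L^1(\mathbb R^+;\ell^1)$, which is isometric to $L^1(0,1)$. Let $(\mathbf e_k)_{k\ge0}$ be the canonical basis of $\ell^1$. In (\ref{shift}), take
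$$P_n\mathbf e_k=(1-\eta_n)\mathbf e_{2k}-\eta_n\mathbf e_{2k+1},\qquad\eta_n=4^{-n}.$$
Then $S(t)$ is a semigroup of isometries. Let $R$ exchange the components $2k$ and $2k+1$ for every $k$, and let $\B=I-R$.

For $t\ge1/2$, each such pair of components of $S(t)y$ has the form $\alpha(1-\eta_n,-\eta_n)$ on $\Omega_n$, $n\ge1$, and vanishes on $\Omega_0$. The operator $I-h\B$ maps this pair to $\alpha(1-\eta_n-h,\,h-\eta_n)$, whose norm is $|\alpha|(1-2h)$ for $0<h<\eta_n$. By (\ref{der}) and dominated convergence, $[\B S(t)y,S(t)y]_-=2\|y\|^2$ for $t\ge1/2$. This is the largest value that a relaxation operator can give. In particular,
$$\int_0^1[\B S(t)y,S(t)y]_-\,dt\ge\|y\|^2,\qquad\forall y\in X.$$
So the admissibility and exact observability assumptions $(m_1)$ and $(m_2)$ of \cite[Corollary 2]{AEO} hold.

Nevertheless, consider the nonzero bounded functional
$$\Phi(y)=\sum_{n\ge0}\kappa_n\int_{\Omega_n}\sum_ky_k(s)\,ds,\qquad\kappa_n=\prod_{j>n}(1-2\eta_j).$$
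The operator $P_n$ multiplies the sum of the components by $1-2\eta_n=\kappa_{n-1}/\kappa_n$, and $R$ preserves this sum. Hence $\Phi\circ S(t)=\Phi$ and $\Phi\circ\B=0$. It follows that $\Phi$ is constant along every mild solution of (\ref{bil}), whatever the control. The system is not even weakly stabilizable.
\end{example}

\begin{example}
Let $X=L^2(\mathbb R^+;E)$, where $E=\mathbb R^2$ carries one of the two norms below. In both cases $X$ is isomorphic to a Hilbert space.

The norm $|\alpha|+\sqrt{\alpha^2+\beta^2}$ is strictly convex, hence uniformly convex, and it is not smooth at $(0,1)$. So Theorem \ref{thm1} holds on $X$. Yet Theorem \ref{thm5} provides a non-stabilizable pair, with a bounded control operator, which satisfies $(O)$.

For the norm $|\alpha|+|\beta|$, the choice $x=\psi=(1,0)$, $w=(0,1)$ gives $u_E(1)=0$. By Theorem \ref{thm3}, the observability criterion is then neither sufficient nor necessary on $X$, even for relaxation operators.
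\end{example}

\end{document}
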